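\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage[T1]{fontenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathrm{RR}_T}
\newcommand{\FR}{\mathrm{FR}_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ID}{\mathcal{I}_\Delta}
\newcommand{\even}{\mbox{EVEN}}
\newcommand{\scout}{\mbox{SCOUT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Tight Reward--Fairness Tradeoffs for Cooperative Bandit Learning on
Networks with Many Sensors\\ \emph{Technical Report}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a networked Internet of Things system, $M$ edge servers share $N\ge 2M$
sensors with unknown data rates for $T$ time slots. Chen, Cai, Zhang and Yu
judge such a system by its reward regret and its fairness regret, and give a
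logarithmic upper bound for each. In this paper, we show that the two regrets
conflict even when communication is unlimited. Consider instances with gap
$\Delta\le 1/8$, and let $\Lambda=\ln(eT/N)$ and
$T\ge\max\{N,\Lambda/\Delta^2\}$. We prove that a reward guarantee $R$ and a
fairness guarantee $F$ must satisfy $RF^2=\Omega(MN^2\Lambda/\Delta)$, unless
$R=\Omega(N\min\{M\Delta,\Lambda/\Delta^2\})$. We then design a distributed
algorithm that attains this product on every connected network when $N\ge M^2$
and $T\ge MN$. We also determine the minimax reward regret for every fairness
budget $F\ge0$ and every $T\ge N/M$, up to constant factors and an additive
$O(M^2\ln M)$. At $T=N\ge M^2$, exact fairness multiplies it by
$\Theta(M^{1/6})$, and by $\Theta(M^{1/2})$ if colliding servers observe no
data rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Edge servers in an Internet of Things (IoT) system compete for the sensors that
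deliver data fastest. The rates must be learned by trial, and two servers that
select the same sensor both get nothing. Chen, Cai, Zhang and Yu~\cite{chen}
model this as a multiplayer multi-armed bandit (MMAB) on a communication graph.
Besides the usual reward regret, they introduce a \emph{fairness regret}, which
adds up the distances of the servers' cumulative mean rewards from their
average. For their algorithm DC-ULCB they state the bounds $(N+M^2)Z$ on the
reward regret and $NZ$ on the fairness regret. Here $Z$ is
$8\ln(MT)/\Delta_{\min}^2$ plus terms that do not grow with $T$, and
$\Delta_{\min}$ is the smallest nonzero difference between two mean rates.

How far can these two bounds be lowered together? One might expect fairness to
be free, since the servers have identical preferences and can take turns. But a
full turn costs $M$ selections of a sensor. When $M$ is large, an efficient
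learner discards a poor sensor long before every server has tried it. The
servers that did try it then hold rewards whose mean value nobody knows
accurately, and an imbalance of unknown size cannot be repaid.

There are three ways to reduce this hidden imbalance. All servers can try every
sensor. Servers can explore by colliding on purpose, since a collision has the
known value zero. Or exploration can be left to a few servers, so that the
errors partly cancel within each server's total. Each way costs reward. In our
work, we compute these costs and prove that, in the worst case and with many
sensors, the cheapest of the three is optimal up to a constant factor.

Our contributions, all for $N\ge2M$, are the following.
(i)~We prove a lower bound on $RF^2$, where $R$ and $F$ are the reward and
fairness guarantees of an algorithm on instances with gap $\Delta$
(Theorem~\ref{thm:lower}). It applies while $R$ is below the cost of the first
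two remedies. In particular, for small $\Delta$ and
$N\le T\le Ne^{cM\Delta^2-1}$, order-optimal reward regret forces fairness
regret $\Omega(\sqrt{MN})$.
(ii)~We design an algorithm, \scout{}, that matches this bound on every
connected network when $N\ge M^2$ and $T\ge MN$ (Theorem~\ref{thm:gap}).
(iii)~We determine the minimax reward regret for every fairness budget and
every $T\ge N/M$, up to constant factors and an additive $O(M^2\ln M)$
(Theorem~\ref{thm:minimax}). The additive term is absorbed when
$NT\ge M^3\ln^2M$.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} fixes the
model. Sec.~\ref{sec:lower} presents the lower bound.
Sec.~\ref{sec:alg} gives the algorithms and their regret analysis.
Sec.~\ref{sec:examples} evaluates the results in two examples, and
Sec.~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Related Work}
\label{sec:related}

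Without fairness constraints, the centralized problem is well understood.
\cite{anantharam} finds the asymptotically optimal regret for multiple plays,
and the worst-case rate $\sqrt{MNT}$ is familiar from combinatorial
semi-bandits~\cite{abl}. In the distributed setting, \cite{liu} and~\cite{gai}
let the players rotate through the best arms. \cite{boursier} and~\cite{wang}
reach centralized performance by colliding on purpose to send messages.
\cite{landgren} studies consensus algorithms on graphs. The closest work
is~\cite{chen}, whose model and two regrets we adopt. It gives no lower bound
on the fairness regret.

Other papers ask how the burden of exploration is shared. \cite{barnea} bounds
each agent's expected regret on a graph without collisions, and \cite{baek}
divides the cost of exploration among groups by Nash bargaining. Both compare
expectations, which in our model could be equalized by relabeling the servers
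at random. The fairness regret instead compares the servers within one run.
\cite{benporat} also does so: it bounds the envy in realized rewards that
anonymous algorithms create when agents arrive in sequence, and it trades envy
against welfare in a special case. Our lower bound covers algorithms that know
every server's history and try to compensate. \cite{dang} studies fair division
with inaccurate values, and \cite{sarkar} finds the minimax price of fairness
across the rounds of a single learner. We know of no earlier lower bound
relating the two regrets of~\cite{chen} for servers that communicate.

Several of our tools are borrowed. The index is that of MOSS~\cite{moss}, with
the peeling argument of~\cite[Ch.~9]{ls}. The change of measure is
standard~\cite{gms}. Acting only on data that has reached every server is also
used in~\cite{barnea}. We further use dependent rounding~\cite{gandhi},
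K\H{o}nig's edge-coloring theorem~\cite{konig} and Khintchine's
inequality~\cite{szarek}.

\section{Model Description}
\label{sec:model}

There are $M\ge2$ servers on a connected undirected graph $G$, and $N\ge2M$
sensors. An \emph{instance} gives each sensor $i$ a distribution on $[0,1]$
with unknown mean $\mu_i$. In slot $t\le T$, server $k$ selects a sensor
$i^k(t)$, whose data rate is drawn independently across servers and slots. Let
$\eta^k(t)=1$ if no other server selects that sensor, and $\eta^k(t)=0$
otherwise. In the first case we call the selection \emph{solo}. After each
slot, a server may send any message to its neighbors. The servers know $N$ and
$T$.

We consider two kinds of feedback. In the \emph{visible} model, which is that
of~\cite{chen}, a server observes its data rate even when it collides. In the
\emph{blind} model it observes the rate only on solo selections. In both, it
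observes $\eta^k(t)$.

Let $\mu_{(1)}\ge\dots\ge\mu_{(N)}$ be the sorted means and
$\mu^*=\sum_{j\le M}\mu_{(j)}$. Put
$X_k=\sum_{t\le T}\mu_{i^k(t)}\eta^k(t)$ and $\bar X=\frac1M\sum_kX_k$. The
\emph{reward regret} and \emph{fairness regret} of~\cite{chen} are
\begin{equation}
\RR=T\mu^*-\sum_{k=1}^MX_k,\qquad \FR=\sum_{k=1}^M|X_k-\bar X|.
\end{equation}
Both are nonnegative random variables.

For $\Delta\in(0,1]$, the class $\ID$ of \emph{instances with gap $\Delta$} is
defined by
\[
\mu_{(j)}-\mu_{(i)}\in\{0\}\cup[\Delta,1]\quad\text{for all } j\le M<i.
\]
It contains every instance with $\mu_{(M)}-\mu_{(M+1)}\ge\Delta$ and every
instance with $\Delta_{\min}\ge\Delta$. Throughout,
\begin{equation}
K=\min\{T,N\},\qquad \Lambda=1+\ln(T/K),
\end{equation}
so that $K\Lambda\le T$. We write $A\lesssim B$ if $A\le CB$ for an absolute
constant $C$.

\section{Lower Bound}
\label{sec:lower}

The results of this section hold even for a randomized central controller that
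sees every observation at once. Hence they hold on every graph. We fix
$\alpha=1/500$ and $\gamma=10^{-6}$, and make no attempt to optimize constants.

Let $0<\Delta\le1/8$. We draw a Bernoulli instance as follows. A uniformly
random set $\Gamma$ of $M$ sensors gets mean $\frac12+\Delta$. The other
sensors, called \emph{poor}, get independent means that are uniform on
$[\frac12-\Delta,\frac12]$. Let $I$ be a uniformly random poor sensor, and let
$\Prob_0$ be the joint law of the instance, $I$ and the run. Let $n_i$ be the
number of data rates of sensor $i$ observed by time $T$. We first show that a
good algorithm examines many poor sensors.

\begin{lemma}
\label{lem:examine}
Let $\rho\ge1$, $\lambda=1+\ln\rho$ and
$L=\lceil\alpha\lambda/\Delta^2\rceil$, and assume $\lambda/\Delta^2\le32T$.
Suppose that $\E[\RR]\le R\le\gamma MT\Delta/\rho$ on every Bernoulli instance
in $\ID$. Then, in either model,
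\[
\Prob_0(n_I\ge L)\ge\frac1{10}\quad\text{and}\quad
R\ge\frac{\alpha N\lambda}{20\Delta}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:examine}. If $R$ is small, many of the
examined sensors are selected solo by at most half of the servers, and their
means remain uncertain. A fair algorithm must also spread these selections over
many servers, because no server may bear much more than its share $R/M$ of the
regret. Adding up the uncertainty in the servers' totals gives our main lower
bound.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$0<\Delta\le1/8$ and $\Lambda/\Delta^2\le T$. Suppose that an algorithm has
$\E[\RR]\le R$ and $\E[\FR]\le F$ on every Bernoulli instance in $\ID$, where
\begin{equation}
\label{eq:range}
R\le\begin{cases}
\gamma\min\{MK\Delta,\ N\Lambda/\Delta^2\}&\text{(visible)},\\
\gamma MK\Delta&\text{(blind)}.
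\end{cases}
\end{equation}
Then $R\ge cN\Lambda/\Delta$ and
\begin{equation}
\label{eq:product}
R\,F^2\ \ge\ c\,\frac{MN^2\Lambda}{\Delta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $T\ge N$, the two quantities
in~\eqref{eq:range} are the costs of the first two remedies of
Sec.~\ref{sec:intro}. Letting every server try every poor sensor costs about
$MN\Delta$. Examining them all through collisions costs about
$N\Lambda/\Delta^2$.

\section{Algorithm Design}
\label{sec:alg}

In this section, we build two algorithms on one sampling plan and analyze their
regrets. \even{} is exactly fair. \scout{} leaves the exploration of rarely
sampled sensors to $m$ servers and settles the accounts at the end.

\subsection{Initialization Scheme}

A \emph{block} is a run of $M$ slots. All observations are flooded through $G$,
so an observation is known everywhere one block later. In a \emph{silent} slot
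all servers select sensor~1 and earn nothing. A \emph{rotation} of a set $S$ of
$M$ sensors is a block in which the servers cycle through $S$ without
collisions, each selecting every member once.

The first block is silent. Each server floods a uniform tag from $[0,1]$
together with an independent random seed. The first slot that brings a server
no new tag tells it that it has them all, and this happens by slot $M$. So
after this block all servers know $M$, have distinct ranks almost surely, and
share the seed of the first server. From then on they all compute the same
schedule.

\subsection{Sampling Plan}

The plan has an integer parameter $1\le m\le M$ and an accuracy
$\epsilon\in(0,1]$. Let $\bar a_i(n)$ be the mean of the first $n$ samples of
sensor $i$ passed to the plan. With $\ln_+=\max\{\ln,0\}$, define $U_i(0)=1$
and
\[
U_i(n)=\min\{1,\bar a_i(n)+\beta(n)\},\quad
\beta(n)=\sqrt{\tfrac1n\ln_+\tfrac1{n\epsilon^2}}.
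\]
The plan proceeds in \emph{frames} (Algorithm~\ref{alg:plan}). In each frame it
distributes $mM$ units among the sensors, at most $m$ to each. The caps in
line~3 keep it from spending much on a barely sampled sensor. They add up to at
least $N\kappa\ge mM$, so line~4 is well defined.

\begin{algorithm}[t]
\caption{Sampling Plan with Parameters $m,\epsilon$}
\label{alg:plan}
\begin{algorithmic}[1]
\STATE $\kappa\leftarrow\lceil mM/N\rceil$; $n_i\leftarrow0$ for all $i$;
\FOR{frame $f=1,2,\dots$}
\STATE $c_i\leftarrow\min\{m,\max\{\kappa,n_i\}\}$ for all $i$;
\STATE In decreasing order of $U_i(n_i)$, with ties broken by label, give each
sensor $x_i=\min\{c_i,\text{units left}\}$ of the $mM$ units;
\STATE Call $i$ \emph{full} if $x_i=m$ and \emph{partial} if $0<x_i<m$;
\STATE Receive $M$ new samples of each full sensor and $x_i$ new samples of
each partial sensor $i$; update the counts $n_i$;
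\ENDFOR
\end{algorithmic}
\end{algorithm}

The units given to partial sensors are called \emph{probes}. Their number in
frame $f$ is a multiple of $m$, say $mq_f$, and there are $M-q_f$ full sensors.
The \emph{loss} of the frame is $\ell_f=\mu^*-\sum_ix_i\mu_i/m\in[0,M]$.

\begin{lemma}
\label{lem:plan}
Let $H\le T/M$, $Q=\sum_{f\le H}q_f$ and
$\mathcal L=M\,\E\sum_{f\le H}\ell_f$.

(a) Always $Q\lesssim K\ln(2m)$. If $T\le MN$ then $Q\le3K$, and if $m=1$ then
$Q=0$.

(b) Let $m=1$ or $T\le MN$. Take $\epsilon=\min\{1,\sqrt{N/(mT)}\}$ if
$T\le N$, and $\epsilon=\max\{\sqrt{N/(MT)},N/(T\sqrt m)\}$ otherwise. Then on
every instance
\[
\mathcal L\lesssim\sqrt{MNT}+M\min\Big\{K,\sqrt{\tfrac{NK\Lambda}m}\Big\}
+M^2\ln M.
\]

(c) Let $T\ge MN$ and $\epsilon=N/(MT)$. Then on $\ID$
\[
\mathcal L\lesssim\frac Mm\cdot\frac{N\Lambda}\Delta+M^2\ln M.
\]
\end{lemma}

The proof is in Appendix~\ref{app:plan}. To turn a frame into a set of sensors
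we use dependent rounding~\cite{gandhi}: for any $p\in[0,1]^N$ with
$\sum_ip_i=M$, there is a random set $S$ of exactly $M$ sensors with
$\Prob(i\in S)=p_i$ and $\Prob(i,j\in S)\le p_ip_j$ for $i\ne j$. We draw such
a set $S_f$ for $p=x/m$, with fresh randomness in each frame. It consists of
all full sensors and $q_f$ partial ones.

\subsection{\even{} and \scout{} Algorithms}

In \even$(m)$, a frame has two parts. First, the servers form
$\lfloor M/2\rfloor$ groups of size at least two. In each slot, every group
collides on one sensor and so performs one probe, until all probes are done.
A group with no probe left collides on any sensor. Second, the servers rotate
$S_f$ twice. The first rotation supplies the samples of the full sensors, and
the second gives the data time to spread. A frame takes at most $5M$ slots.
If fewer than $5M$ slots remain when a frame is due, they are all silent.
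\even$(1)$ has no probes, so it also works in the blind model.

In \scout$(m)$, where $m\le M/2$, the first $m$ servers are \emph{scouts} and
the others are \emph{followers}. In frame $f$, each follower is assigned the
set $S_f$. The probes are arranged in $q_f$ rows of length $m$, and each row is
dealt to the scouts by an independent uniformly random bijection. Each scout is
also assigned all full sensors.

Every server now has $M$ assignments. Sensor $i$ has at most $x_i+M-m\le M$. By
K\H{o}nig's theorem~\cite{konig}, the edges of a bipartite multigraph of
maximum degree $M$ split into $M$ matchings. So the assignments fit into one
block without collisions.

\begin{algorithm}[t]
\caption{\scout$(m)$ (silent throughout if $T<12M$)}
\label{alg:scout}
\begin{algorithmic}[1]
\STATE Initialize; $H\leftarrow\lfloor(T-2M)/(10M)\rfloor$;
\FOR{frame $f=1$ to $H$}
\STATE \emph{Learning block:} play the assignments. Pass to the plan the
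scouts' probes and all samples of full sensors;
\STATE \emph{Audit block:} play the same assignments again;
\ENDFOR
\STATE \emph{Pricing:} rotate $S_1,\dots,S_H$, four times over;
\STATE Play a silent block; compute all $d_k$ and $\tau_k$;
\STATE \emph{Settlement:} repeat the $4H$ rotations of line~6, with server $k$
resting on the first $\tau_k$ items;
\STATE Stay silent until time $T$;
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:scout} plays each such block twice and uses the second copy
only for accounting. Let $z_{k,i}$ count the assignments of sensor $i$ to
server $k$ over the frames in which $i$ is partial. Let $\tilde\mu_i$ be the
mean of the corresponding $v_i=\sum_kz_{k,i}$ audit samples. Sensors with
$v_i=0$ are left out of all sums. The estimated income and the surplus of
server $k$ are
\[
\hat Y_k=\sum_iz_{k,i}\tilde\mu_i,\qquad
d_k=2\big(\hat Y_k-\min_l\hat Y_l\big).
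\]

The pricing phase defines a list of $4HM$ \emph{items}, one for each sensor in
each rotation, ordered by block and then by label. The \emph{price} of an item
is the mean of its $M$ samples in that phase. Let $\tau_k\ge0$ be the length of
the shortest prefix of the list whose total price is at least $d_k$, or $4HM$
if there is none.

In the settlement, server $k$ \emph{rests} whenever its scheduled item is among
the first $\tau_k$. If two or more servers rest in a slot, they collide on a
sensor outside the set being rotated. If only one does, it selects its
scheduled sensor after all. \scout{} never uses a rate observed in a collision,
so it works in both models.

\subsection{Regret Analysis}

We first reduce both algorithms to the sampling plan.

\begin{lemma}
\label{lem:reduce}
The following hold on every connected graph and every instance.

(a) \even$(m)$ has $\FR=0$ almost surely and, with $H=\lfloor T/M\rfloor$,
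\[
\E[\RR]\lesssim\mathcal L+m\,\E Q+T\one\{m>1\}+M^2.
\]

(b) \scout$(m)$ has $\E[\FR]\lesssim\sqrt{mN}+M$ and
\[
\E[\RR]\lesssim\mathcal L+M\sqrt K\ln(2m)+M^2.
\]
\end{lemma}

The proof is in Appendix~\ref{app:reduce}. Combining it with
Lemma~\ref{lem:plan} shows that~\eqref{eq:product} cannot be improved.

\begin{theorem}
\label{thm:gap}
Let $N\ge M^2$, $T\ge MN$ and $1\le m\le M/2$. In either model and on every
connected graph, \scout$(m)$ with $\epsilon=N/(MT)$ satisfies
\[
\E[\RR]\lesssim\frac Mm\cdot\frac{N\Lambda}\Delta,\qquad
\E[\FR]\lesssim\sqrt{mN}
\]
on $\ID$, for all $\Delta\in(0,1]$ simultaneously.
\end{theorem}

For every $m$, the first bound times the square of the second is
$MN^2\Lambda/\Delta$. Thus, within the range~\eqref{eq:range}, dividing the
fairness regret by $\sqrt b$ costs a factor of order $b$ in reward regret.

We now turn to the worst case. Let $R^*(F)$ be the infimum of $\sup\E[\RR]$
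over all algorithms on $G$ with $\sup\E[\FR]\le F$, where both suprema are over
all instances. Define
\begin{equation}
\label{eq:psi}
\Psi(F)=\sqrt{MNT}+\min\Big\{\frac{MN\sqrt{K\Lambda}}F,\ \Phi\Big\},
\end{equation}
where the fraction is $+\infty$ for $F=0$, and
\[
\Phi=\begin{cases}(N\Lambda)^{1/3}(MK)^{2/3}&\text{(visible)},\\
MK&\text{(blind)}.\end{cases}
\]

\begin{theorem}
\label{thm:minimax}
Let $T\ge N/M$ and $F\ge0$. On every connected graph, in the visible model,
\[
\Psi(F)\ \lesssim\ R^*(F)\ \lesssim\ \Psi(F)+M^2\ln M.
\]
In the blind model the lower bound holds as well, and the upper bound holds if
$N\ge M^2$.
\end{theorem}

Theorems~\ref{thm:gap} and~\ref{thm:minimax} are proved in
Appendix~\ref{app:main}. If $NT\ge M^3\ln^2M$, the term $M^2\ln M$ is at most
$\sqrt{MNT}$. The two bounds then agree up to an absolute constant, logarithmic
factors included.

\section{Examples}
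\label{sec:examples}

In this section, we evaluate the bounds in two settings. No simulations are
involved.

First, we compare with DC-ULCB. Let $N\ge M^2$ and $T\ge MN$. Both bounds
stated in~\cite{chen} are at least $N\ln(MT)/\Delta_{\min}^2$. By
Theorem~\ref{thm:gap} with $m=\lfloor M/2\rfloor$, they can be replaced by
$O(N\Lambda/\Delta_{\min})$ for reward and $O(\sqrt{MN})$ for fairness.
Conversely, suppose that an algorithm guarantees reward regret
$bN\Lambda/\Delta$ on $\ID$ for some $b\ge1$. If $T\ge N$,
$\Delta\le\gamma/b$ and $\Lambda\le\gamma M\Delta^2/b$, then
Theorem~\ref{thm:lower} applies, and its fairness guarantee on $\ID$ is at
least $\sqrt{cMN/b}$. So the conflict persists for horizons exponentially long
in $M\Delta^2$. This lower bound concerns guarantees in terms of $\Delta$. The
poor sensors in our hard instances have nearly equal means, so $\Delta_{\min}$
is much smaller there.

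Next, take $T=N\ge M^2$. Table~\ref{tab} lists the values given by
Theorem~\ref{thm:minimax}. Fairness costs at most a constant factor down to
$F=\sqrt{MN}$. Below that, the reward regret grows like $1/F$ until it reaches
the cost of exact fairness. That cost is a factor $M^{1/6}$ in the visible
model and $M^{1/2}$ in the blind model. Hence the assumption of~\cite{chen}
that colliding servers observe their rates is worth a factor $M^{1/3}$ under
exact fairness, although it does not change the order of the unconstrained
minimax regret. For $T\ge MN$, both values of $\Phi$ are at most $\sqrt{MNT}$,
and $\Psi(F)$ has the same order for all $F$.

\begin{table}[t]
\centering
\caption{Order of $R^*(F)$ for $T=N\ge M^2$}
\label{tab}
\begin{tabular}{lcc}
\toprule
Fairness budget & Visible & Blind\\
\midrule
$F\ge M^{1/2}\sqrt N$ & $NM^{1/2}$ & $NM^{1/2}$\\
$M^{1/3}\sqrt N\le F\le M^{1/2}\sqrt N$ & $MN^{3/2}/F$ & $MN^{3/2}/F$\\
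$\sqrt N\le F\le M^{1/3}\sqrt N$ & $NM^{2/3}$ & $MN^{3/2}/F$\\
$0\le F\le\sqrt N$ & $NM^{2/3}$ & $NM$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We show that reward regret and fairness regret conflict in cooperative bandit
learning, because efficient exploration leaves imbalances that cannot be
measured. With many sensors, our algorithms match the resulting lower bounds up
to constant factors, both for a given gap in the range~\eqref{eq:range} and in
the worst case for every fairness budget. The algorithms use the horizon $T$,
guarantee fairness at that horizon only, and send larger messages than running
consensus does. We leave open the tradeoff under bounded messages, and the
exact worst-case rate when $NT<M^3\ln^2M$.

\appendices

\section{Proof of Lemma~\ref{lem:examine}}
\label{app:examine}

\begin{proof}
Let $s_i\le\min\{n_i,T\}$ be the number of solo selections of sensor $i$. For
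$j=1,2$, let $\Prob_j$ be the law obtained from $\Prob_0$ by changing $\mu_I$
to $\frac12+j\Delta$. All instances involved lie in $\ID$. Let $A=\{n_I<L\}$.
On $A$ we have $s_I\le L-1\le32\alpha T$, so $T-s_I\ge0.936\,T$.

We claim that for some $j\in\{1,2\}$,
\begin{equation}
\label{eq:alt}
\Prob_j(A)\le\tfrac12\rho^{-1/8}.
\end{equation}

Suppose first that $\rho\le M^2$. Under $\Prob_1$, the $M+1$ sensors of
$\Gamma'=\Gamma\cup\{I\}$ have mean $\frac12+\Delta$, and
$\RR\ge\Delta(MT-\sum_{i\in\Gamma'}s_i)$. Given the instance and the run, $I$
is uniform in $\Gamma'$. Hence $\E_1s_I\ge(MT-R/\Delta)/(M+1)$, and
\[
\E_1[T-s_I]\le\frac{T+R/\Delta}{M+1}
\le T\Big(\frac1{M+1}+\frac\gamma\rho\Big).
\]
Since $M+1\ge\max\{3,\sqrt\rho\}$, we have
$1/(M+1)\le3^{-3/4}\rho^{-1/8}\le0.44\rho^{-1/8}$. Markov's inequality
gives~\eqref{eq:alt} for $j=1$.

Now suppose that $\rho>M^2$. Under $\Prob_2$, we have
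$\mu^*=M(\frac12+\Delta)+\Delta$ and
$\sum_kX_k\le MT(\frac12+\Delta)+\Delta s_I$. So $\RR\ge\Delta(T-s_I)$, and
$\Prob_2(A)\le\gamma M/(0.936\rho)$. This gives~\eqref{eq:alt} for $j=2$.

Draw the successive samples of each sensor in advance. The decision to take an
$L$-th sample of $I$ is made before that sample is seen. So $A$ is determined
by $I$, the algorithm's randomness, the samples of the other sensors, and the
first $L-1$ samples of $I$. For $p\in[\frac12-\Delta,\frac12]$ and
$q=\frac12+j\Delta\le\frac34$, the Bernoulli divergence satisfies
$\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le48\Delta^2$. The data-processing
inequality gives
\[
\mathrm{kl}(\Prob_0(A),\Prob_j(A))\le48\Delta^2(L-1)\le0.096\lambda.
\]
For $p\ge0.9$ the binary entropy of $p$ is below $0.33$, so
$\mathrm{kl}(p,q)\ge0.9\ln(1/q)-0.33$. If $\Prob_0(A)\ge0.9$, then
by~\eqref{eq:alt} the left side above is at least $0.29+0.11\ln\rho$, which
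exceeds $0.096\lambda$. Hence $\Prob_0(n_I\ge L)\ge1/10$.

Under $\Prob_0$, each selection of a poor sensor adds at least $\Delta$ to
$\RR$. Therefore $R\ge\Delta(N-M)L/10\ge\alpha N\lambda/(20\Delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use the maximal form of Hoeffding's inequality. If $\bar a(n)$ is the mean
of the first $n$ terms of an i.i.d.\ sequence in $[0,1]$ with mean $\mu$, then
for either sign and $v>0$,
\begin{equation}
\label{eq:hoeffding}
\Prob\Big(\sup_{n'\ge n}\pm(\bar a(n')-\mu)\ge v\Big)\le e^{-2nv^2}.
\end{equation}
It follows from Ville's inequality for the supermartingale
$\exp(\pm4vn'(\bar a(n')-\mu)-2n'v^2)$.

\begin{proof}
Apply Lemma~\ref{lem:examine} with $\rho=T/K$, so that $\lambda=\Lambda$. This
gives $R\ge\alpha N\Lambda/(20\Delta)$. If $F>\gamma N\Lambda/\Delta$, then
$F^2\ge\gamma^2MN$ and~\eqref{eq:product} follows. So assume
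$F\le\gamma N\Lambda/\Delta$. We work under $\Prob_0$. Let $s_{k,i}$ be the
number of solo selections of sensor $i$ by server $k$, so that
$s_i=\sum_ks_{k,i}$.

\emph{Step 1: exploration is spread over the servers.}
Let $b_k=\sum_{i\notin\Gamma}s_{k,i}$ and $r_k=T(\frac12+\Delta)-X_k$. Then
$r_k\ge\Delta b_k$, $\RR=\sum_kr_k$ and $\FR=2\sum_k(r_k-\RR/M)_+$. Put
\[
u=\frac{200R}{M\Delta},
\]
and call server $k$ \emph{light} if $b_k\le u$ and \emph{heavy} otherwise. On
the event $\{\RR\le100R\}$, a heavy server has $r_k>2\RR/M$, and so
$r_k\le2(r_k-\RR/M)$. On this event, therefore,
\begin{equation}
\label{eq:heavy}
\sum_{k\text{ heavy}}b_k\le\FR/\Delta.
\end{equation}

\emph{Step 2: many sensors are exposed.}
Cut $[\frac12-\Delta,\frac12]$ into equal \emph{cells} of width
$w=\Delta/\lceil\sqrt\Lambda\rceil$. Then $w\le\Delta/\sqrt\Lambda$ and
$Lw^2\ge\alpha/4$. Call a poor sensor $i$ \emph{exposed} if
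\begin{itemize}
\item $n_i\ge L$ and $s_i\le M/2$,
\item $\sum_{k\text{ light}}s_{k,i}\ge n_i/2$, and
\item the mean of its $n_i$ samples is within $2/\sqrt L$ of the cell that
contains $\mu_i$.
\end{itemize}
Let $h_i$ be the number of solo selections of $i$ by heavy servers. If
$n_I\ge L$ and $I$ is not exposed, then one of the following five events
occurs. We bound their probabilities using Markov's inequality and
$N-M\ge N/2$.
\begin{enumerate}
\item $\RR>100R$. This has probability at most $0.01$.
\item $\RR\le100R$ and $h_I>L/4$. By~\eqref{eq:heavy}, the probability is at
most $8F/(LN\Delta)\le8\gamma/\alpha$.
\item $n_I-s_I>L/4$. This is impossible in the blind model. In the visible
model each colliding selection costs at least $\frac12$, so the probability is
at most $16R/(LN)\le16\gamma/\alpha$.
\item $s_I>M/2$. The probability is at most $4R/(MN\Delta)\le4\gamma$.
\item For some $n\ge L$, the mean of the first $n$ samples of $I$ is more than
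$2/\sqrt L$ from $\mu_I$. By~\eqref{eq:hoeffding}, the probability is at most
$2e^{-8}$.
\end{enumerate}
These bounds add up to less than $0.05$. So $I$ is exposed with probability at
least $1/20$, and the expected number of exposed sensors is at least $N/40$.

\emph{Step 3: an exposed mean is uncertain.}
Let $\mathcal G$ be generated by $\Gamma$, the cells of the poor means, the
algorithm's randomness and all observations. The counts $s_{k,i}$, the light
servers and the exposed sensors are $\mathcal G$-measurable. The likelihood of
the observations factors over the sensors. So, given $\mathcal G$, the poor
means are independent, and $\mu_i$ has a density $\pi_i(\theta)$ on its cell
proportional to $\theta^{n_i\bar a_i}(1-\theta)^{n_i(1-\bar a_i)}$. Here
$\bar a_i$ is the mean of the samples of $i$.

On the cell, $\theta(1-\theta)\ge1/5$. For exposed $i$, therefore,
\[
|(\ln\pi_i)'(\theta)|=\frac{n_i|\bar a_i-\theta|}{\theta(1-\theta)}
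\le5n_i\Big(w+\frac2{\sqrt L}\Big)\lesssim n_iw.
\]
Using $n_iw^2\ge\alpha/4$, we get
\[
\max\pi_i\le\frac1w+\int|(\ln\pi_i)'|\,\pi_i\lesssim n_iw.
\]
Let $\mu'$ be a conditionally independent copy of $\mu$ given $\mathcal G$. A
variable with density at most $B$ has mean distance at least $1/(4B)$ from any
point. Hence, for exposed $i$,
\begin{equation}
\label{eq:spread}
\E\big[|\mu_i-\mu_i'|\ \big|\ \mathcal G\big]\gtrsim\frac1{n_iw}.
\end{equation}

\emph{Step 4: uncertainty forces unfairness.}
We have $X_k-\bar X=\sum_iy_{k,i}\mu_i$ with $y_{k,i}=s_{k,i}-s_i/M$. Fix a
light server $k$, and let $A_k$ be the set of exposed sensors with
$s_{k,i}\ge1$. Then $|A_k|\le u$, and $y_{k,i}\ge s_{k,i}/2$ for $i\in A_k$.

Khintchine's inequality~\cite{szarek} states that
$\E|\sum_i\sigma_ia_i|\ge(\sum_ia_i^2/2)^{1/2}$ for real $a_i$ and independent
uniform signs $\sigma_i$. Given $\mathcal G$, the differences
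$\delta_i=\mu_i-\mu_i'$ are independent and symmetric. With all expectations
conditional on $\mathcal G$,
\begin{align*}
2\,\E|X_k-\bar X|&\ge\E\Big|\sum_iy_{k,i}\delta_i\Big|
\ge\E\Big(\frac12\sum_{i\in A_k}y_{k,i}^2\delta_i^2\Big)^{1/2}\\
&\ge\frac1{\sqrt{2u}}\sum_{i\in A_k}y_{k,i}\,\E|\delta_i|
\gtrsim\frac1{w\sqrt u}\sum_{i\in A_k}\frac{s_{k,i}}{n_i}.
\end{align*}
The last line uses the Cauchy--Schwarz inequality and~\eqref{eq:spread}. When
we sum over the light servers, each exposed sensor contributes at least
$\frac12$ to the last sum. Taking expectations and using Step~2,
\[
F\gtrsim\frac N{w\sqrt u}\gtrsim\frac{N\sqrt\Lambda}\Delta
\sqrt{\frac{M\Delta}R}.
\]
Squaring gives~\eqref{eq:product}.
\end{proof}

\section{Proof of Lemma~\ref{lem:plan}}
\label{app:plan}

\begin{proof}
Here $n_i$ is the plan's count at the start of a frame. Call a sensor
\emph{capped} in a frame if $x_i=c_i<m$. Then $n_i<m$, and $n_i$ grows by at
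least $\max\{1,n_i\}$. So a sensor is capped in at most $2+\log_2m$ frames, and
it receives fewer than $2m$ units in these frames.

\emph{Part (a).} A partial sensor that is not capped is the last one to receive
units, so each frame has at most one. Such a frame also contains a capped
sensor, because the number of probes is a multiple of $m$. Hence
\[
Q\le2N+\min\{H,\ N(2+\log_2m)\}.
\]
Also $Q\le MH\le T$, and no sensor is partial if $m=1$. This proves (a).

\emph{The index.} Define
\begin{align*}
V_i&=\sup_{n\ge0}(\mu_i-U_i(n))_+,\\
W_i(n)&=\sup_{n'\ge n}(U_i(n')-\mu_i-\epsilon)_+.
\end{align*}
Both $\beta$ and $W_i$ are nonincreasing, and $W_i\le1$.
Applying~\eqref{eq:hoeffding} on each range $2^j\le n<2^{j+1}$ gives
\begin{align*}
\Prob(V_i>v)&\le\sum_{j\ge0}e^{-2^{j+1}(v+\beta(2^{j+1}))^2}\\
&\le\epsilon^2\sum_{j\ge0}2^{j+1}e^{-2^{j+1}v^2}\le\frac{2\epsilon^2}{v^2}.
\end{align*}
So $\E V_i\le3\epsilon$. Again by~\eqref{eq:hoeffding}, for $n\ge1$,
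\begin{equation}
\label{eq:W}
\E W_i(n)\le\beta(n)+\int_\epsilon^\infty e^{-2nv^2}dv
\le\beta(n)+\frac1{\sqrt n}.
\end{equation}
We have $\sum_{n\ge1}e^{-2nv^2}\le1/(2v^2)$ and
$\int_0^1\sqrt{\ln(1/v)/v}\,dv<\infty$. For $n\le m$ we also have
$n\beta(n)^2\le\ln(m/n)+\ln_+(1/(m\epsilon^2))$. It follows that
\begin{align}
\sum_{n\ge1}\E W_i(n)&\lesssim1/\epsilon,\label{eq:Wall}\\
\sum_{n=1}^m\E W_i(n)&\lesssim
\sqrt{m\big(1+\ln_+\tfrac1{m\epsilon^2}\big)}.\label{eq:Wm}
\end{align}

\emph{The loss.} Fix a set of $M$ best sensors. In a frame, each best sensor
$j$ lacks $m-x_j$ units. Their total equals the number of units given to the
other sensors, so we can pair them off. Then $m\ell_f$ is the sum of
$\mu_j-\mu_i$ over the pairs $(j,i)$.

Pairs in which $j$ is capped contribute at most $M(2+\log_2m)$ to
$\sum_f\ell_f$. In any other pair, $x_j<c_j$ and $x_i>0$, so
$U_i(n_i)\ge U_j(n_j)$ and
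\begin{equation}
\label{eq:pair}
\mu_j-\mu_i\le V_j+\epsilon+W_i(n_i).
\end{equation}
With $\Sigma_i=\sum_fx_iW_i(n_i)$, we obtain
\begin{equation}
\label{eq:master}
\mathcal L\lesssim M^2\ln M+MT\epsilon+\frac Mm\sum_i\E\Sigma_i.
\end{equation}

Sensor $i$ receives fewer than $2\kappa$ units in frames with $n_i<\kappa$. In
any other frame $x_i\le n_i$, so
$x_iW_i(n_i)\le\sum_{l=n_i+1}^{n_i+x_i}W_i(\lceil l/2\rceil)$. These ranges of
$l$ are disjoint for different frames. Hence
\begin{equation}
\label{eq:sigma}
\Sigma_i\lesssim\kappa+\sum_{n\ge1}W_i(n).
\end{equation}
For the frames with $n_i<m$ alone, the sum in~\eqref{eq:sigma} can be cut off
at $n=m$. The terms $\kappa$ contribute $MN\kappa/m\le M^2+MN/m$
to~\eqref{eq:master}.

\emph{Part (b), $T\le N$.} If $mT\le N$, the trivial bound $\mathcal L\le MT$
suffices. Otherwise \eqref{eq:Wall}, \eqref{eq:master} and~\eqref{eq:sigma}
give
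\[
\mathcal L\lesssim M^2\ln M+MT\epsilon+\frac{MN}{m\epsilon}.
\]
The last two terms both equal $M\sqrt{NT/m}$, which is at most $MT$.

\emph{Part (b), $T>N$.} We treat the frames with $n_i\ge m$ separately. Each
frame has at most one partial sensor with $n_i\ge m$. These sensors contribute
at most $MH\le T$ to $\frac Mm\sum_i\Sigma_i$, and nothing if $m=1$. In both
permitted cases this is at most $\sqrt{MNT}$.

Whenever $i$ is full, its count grows by $M$. So the frames in which $i$ is
full and $n_i\ge m$ contribute to $\Sigma_i$ at most
\[
m\sum_{l\ge0}W_i(m+lM)\le\sum_{n=1}^mW_i(n)+\frac mM\sum_{n\ge1}W_i(n).
\]
Our choice of $\epsilon$ gives $1/(m\epsilon^2)\le(T/N)^2$. By~\eqref{eq:Wm}
and $W_i\le1$, the sum up to $m$ has expectation
$\lesssim\min\{m,\sqrt{m\Lambda}\}$. Altogether,
\begin{align*}
\mathcal L\lesssim{}&M^2\ln M+\sqrt{MNT}+MT\epsilon+N/\epsilon\\
&+MN\min\{1,\sqrt{\Lambda/m}\}.
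\end{align*}
Finally, $N/\epsilon\le\sqrt{MNT}$ and
$MT\epsilon\le\sqrt{MNT}+MN/\sqrt m$.

\emph{Part (c).} Let $\tilde W_i=2W_i\one\{W_i\ge\Delta/2\}$, which is
nonincreasing and at most $2$. The left side of~\eqref{eq:pair} is $0$ or at
least $\Delta$. So~\eqref{eq:pair} implies
$\mu_j-\mu_i\le2(V_j+\epsilon)+\tilde W_i(n_i)$. Hence \eqref{eq:master}
and~\eqref{eq:sigma} hold with $\tilde W_i$ in place of $W_i$. As
$MT\epsilon=N$, it remains to show that
$\sum_{n\ge1}\E\tilde W_i(n)\lesssim\Lambda/\Delta$.

Since $T\ge MN$, we have $\ln(1/\epsilon)\le2\Lambda$ and
$\beta(n)\le2\sqrt{\Lambda/n}$. By~\eqref{eq:W}, the terms with
$n\le64\Lambda/\Delta^2$ add up to $O(\Lambda/\Delta)$. For larger $n$ we have
$\beta(n)\le\Delta/4$. So $\tilde W_i(n)\le4D_n\one\{D_n\ge\Delta/4\}$, where
$D_n=\sup_{n'\ge n}(\bar a_i(n')-\mu_i)$. By~\eqref{eq:hoeffding}, for $v>0$,
\[
\sum_{n\ge1}\E[D_n\one\{D_n\ge v\}]\le\frac v{2v^2}
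+\int_v^\infty\frac{dy}{2y^2}=\frac1v.
\]
So the remaining terms add up to at most $16/\Delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:reduce}}
\label{app:reduce}

\begin{proof}
The use of each observation is decided before it is drawn. So we may draw in
advance, for each sensor, independent sequences of plan samples, audit samples
and pricing samples. Let $\mathcal F$ be generated by the plan samples. It
determines the vector $x$ of every frame. Given $\mathcal F$, the sets $S_f$
and the deals of the rows are independent and have the laws described in
Sec.~\ref{sec:alg}. Thus a rotation of $S_f$, and likewise a learning or audit
block of frame $f$, has conditional expected regret $M\ell_f$.

\emph{Part (a).} In a probing or silent slot all servers earn zero, and over a
rotation they all earn the same mean reward. So $\FR=0$. The rotations cost at
most $2\mathcal L$. Frame $f$ has at most $3mq_f/M+1$ probing slots, and none
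if $m=1$. At most $6M$ slots are silent. Each slot costs at most $M$, which
proves (a).

\emph{Part (b).} The claim is trivial if $T<12M$, so let $H\ge1$. All followers
have the same assignments, and we use the index $0$ for any of them. Put
$Y_k=\sum_iz_{k,i}\mu_i$ and $e_k=\hat Y_k-Y_k$. Let $G_k$ and $P_k$ be the
total mean and the total price of the first $\tau_k$ items. Let $J_k$ be the
mean reward that server $k$ earns in slots where it is the only one resting.
Up to a term common to all servers, $X_k$ equals $2Y_k-G_k+J_k$. Up to another
common term, this equals
\[
-2e_k+(d_k-G_k)+J_k.
\]
For any $\xi$ we have $\FR\le2\sum_k|X_k-\xi|$. All followers share $e_0$,
$d_0$ and $G_0$, so
\begin{multline}
\label{eq:fr}
\FR\le2\sum_kJ_k+2\sum_{k\text{ scout}}\big(2|e_k-e_0|\\
+|d_k-G_k|+|d_0-G_0|\big).
\end{multline}

\emph{Step 1: audit errors.}
Let $t_i\le v_i$ be the total number of probes of sensor $i$, and let $k$ be a
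scout. Given $\mathcal F$, the counts $z_{k,i}$ and $z_{0,i}$ are independent.
Each is a sum of independent Bernoulli variables and has mean $t_i/m$. So
$\E[(z_{k,i}-z_{0,i})^2\mid\mathcal F]\le2t_i/m$. The audit samples are
independent of the assignments, and hence
\begin{equation}
\label{eq:audit}
\E(e_k-e_0)^2\le\E\sum_i\frac{(z_{k,i}-z_{0,i})^2}{4v_i}\le\frac N{2m}.
\end{equation}

\emph{Step 2: surpluses.}
In this step we first condition on $\mathcal F$. Every $Y_k$ has mean
$\bar Y=\sum_it_i\mu_i/m\le Q$ and variance at most $\bar Y$. For a scout this
holds because $Y_k$ is a sum of $Q$ independent terms in $[0,1]$. For a
follower it holds because dependent rounding has nonpositive correlations.
Given the assignments, $e_k$ is centered with variance at most
$\sum_iz_{k,i}^2\mu_i/v_i\le Y_k$. So $\hat Y_k$ has mean $\bar Y$ and variance
at most $2\bar Y$.

Write $\hat Y_k-2Y_0=\zeta-\bar Y$. Then $\zeta$ is centered and
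$\E\zeta^2\le(\sqrt2+2)^2\bar Y\le12\bar Y$. For $y>0$ we have
$(\zeta-y)_+\le\zeta^2/(4y)$, and the case $\bar Y=0$ is trivial. So for every
server,
\begin{equation}
\label{eq:short}
\E(\hat Y_k-2Y_0)_+\le3.
\end{equation}

The squared weights of the audit samples in $\hat Y_k$ add up to
$\sum_iz_{k,i}^2/v_i\le Q$. For a scout, two applications of Hoeffding's lemma
therefore give $\E e^{\theta(\hat Y_k-\bar Y)}\le e^{\theta^2Q/4}$ for all real
$\theta$. So the maximum of $|\hat Y_k-\bar Y|$ over the scouts has mean at
most $\sqrt{Q\ln(2m)}$. Also $\E|\hat Y_0-\bar Y|\le\sqrt{2Q}$. Removing the
conditioning and using Lemma~\ref{lem:plan}(a),
\begin{equation}
\label{eq:D}
D:=1+\E\max_kd_k\lesssim\sqrt K\ln(2m).
\end{equation}
In particular $D\lesssim\sqrt{mN}\le N$.

\emph{Step 3: payments.}
Condition on everything before the pricing phase, which fixes the list and all
$d_k$. The prices are independent and unbiased, and the variance of each is at
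most its mean divided by $M$. The length $\tau_k$ is a bounded stopping time,
and $P_k\le d_k+1$. By optional stopping, $G_k$ has conditional mean at most
$d_k+1$, and $(P_k-G_k)^2$ has conditional mean at most $(d_k+1)/M$. Hence
\[
\E G_k\le D,\qquad\E(P_k-G_k)^2\le D/M\lesssim N/m.
\]
If $P_k\ge d_k$, then $|d_k-P_k|\le1$. Otherwise the whole list is used, so
$G_k\ge4Y_0$, while $d_k\le2\hat Y_k$. In both cases,
\[
|d_k-G_k|\le1+2|P_k-G_k|+2(\hat Y_k-2Y_0)_+.
\]
With~\eqref{eq:short}, this gives $\E|d_k-G_k|\lesssim\sqrt{N/m}$ for every
server.

\emph{Step 4: servers that rest alone.}
Let $k^*$ maximize $d_k$, so that it also maximizes $\tau_k$. Let
$\tau'=\max_{k\ne k^*}\tau_k$. In a block whose items are all among the first
$\tau'$, at least two servers rest in every slot. In a block with no such item,
only $k^*$ can rest. At most one block is of neither kind. Hence
$\sum_kJ_k\le M+G_{k^*}$. Since $k^*$ is fixed before the pricing phase,
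Step~3 gives $\E G_{k^*}\le D$.

Substituting these bounds into~\eqref{eq:fr},
\[
\E[\FR]\lesssim M+D+m\sqrt{N/m}\lesssim M+\sqrt{mN}.
\]

For the reward, each frame is played in ten blocks, which cost $10\mathcal L$
in total before any resting. Resting costs at most $\sum_k\E G_k\le MD$. Fewer
than $12M$ slots are silent. Together with~\eqref{eq:D}, this proves (b).
\end{proof}

\section{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:minimax}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Combine Lemma~\ref{lem:plan}(c) with Lemma~\ref{lem:reduce}(b). We have
$M\le\sqrt N$ and $\ln(2m)\le\ln M\le\Lambda$. So the terms $M^2$, $M^2\ln M$
and $M\sqrt K\ln(2m)$ are at most $N\Lambda$, and $M\le\sqrt{mN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $A_1=MN\sqrt{K\Lambda}/F$ and $A=\min\{A_1,\Phi\}$.

\emph{Lower bound.} Take $\rho=1$ and $\Delta=\frac18\sqrt{N/(MT)}$ in
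Lemma~\ref{lem:examine}. Then $\Delta\le\frac18$ and $1/\Delta^2\le32T$. So the
worst-case reward regret of any algorithm either exceeds $\gamma MT\Delta$ or
is at least $\alpha N/(20\Delta)$. Hence $R^*(F)\gtrsim\sqrt{MNT}$.

Fix a constant $0<c_1\le1/8$ with $c_1^2<c/\gamma$, where $c$ is from
Theorem~\ref{thm:lower}. If $c_1A\le\sqrt{MNT}$, we are done. Otherwise
$c_1A>\sqrt{MNK\Lambda}$. In the visible model this gives
$\Phi>\sqrt{MNK\Lambda}$, that is, $MK>N\Lambda$, and so $\Phi<MK$. Thus
$A\le MK$ in both models. Put
\[
\Delta=\frac{c_1A}{MK},\qquad R=\gamma MK\Delta=\gamma c_1A.
\]
Then $\Delta\le\frac18$ and $\Lambda/\Delta^2<MK/N\le T$. In the visible model,
$A\le\Phi$ gives $\Delta^3\le N\Lambda/(MK)$, so
$R\le\gamma N\Lambda/\Delta^2$. Hence~\eqref{eq:range} holds.

If some algorithm had guarantees $R$ and $F$, then~\eqref{eq:product} would
give $F^2\Delta^2\ge(c/\gamma)N^2\Lambda/K$. But $A\le A_1$ gives
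$F^2\Delta^2\le c_1^2N^2\Lambda/K$, a contradiction. Hence
$R^*(F)\ge\gamma c_1A$.

\emph{Upper bound.} Let $B=\sqrt{MNT}+M^2\ln M$, and choose $\epsilon$ as in
Lemma~\ref{lem:plan}(b). By Lemmas~\ref{lem:plan} and~\ref{lem:reduce},
\even$(1)$ shows in both models that
\begin{equation}
\label{eq:even1}
R^*(0)\lesssim B+M\min\{K,\sqrt{NK\Lambda}\}.
\end{equation}
If $T>MN$, the right side is $O(B)$ and we are done. So let $T\le MN$, which
gives $T\le\sqrt{MNT}$.

We first show that $R^*(0)\lesssim B+\Phi$. In the blind model this
is~\eqref{eq:even1}. In the visible model, run \even$(m)$ with
$m=\min\{M,\lceil(M^2N\Lambda/K)^{1/3}\rceil\}$. Its reward regret is
\[
\lesssim B+M\sqrt{NK\Lambda/m}+mK.
\]
Here $mK\le2\Phi$. The middle term is at most $\Phi$ if $m<M$, and at most
$\sqrt{MNT}$ if $m=M$.

It remains to show that $R^*(F)\lesssim B+A_1$ for $F>0$. Let $C_0$ be such
that \scout$(m)$ has $\E[\FR]\le C_0(\sqrt{mN}+M)$. There are three cases.

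If $F\ge2C_0\max\{M,\sqrt N\}$, run \scout$(m)$ with
\[
m=\min\big\{\lfloor M/2\rfloor,\ \lfloor F^2/(4C_0^2N)\rfloor\big\}\ge1.
\]
Its fairness regret is at most $F$. If $N\ge m\ln^2(2m)$, the term
$M\sqrt K\ln(2m)$ in Lemma~\ref{lem:reduce}(b) is at most $M\sqrt{NK/m}$.
Otherwise it is at most $M\sqrt m\ln^2(2m)\lesssim M^2$. So the reward regret
is $\lesssim B+M\sqrt{NK\Lambda/m}$. This is $\lesssim B+A_1$, because
$m^{-1/2}\lesssim M^{-1/2}+\sqrt N/F$.

If $F<2C_0\sqrt N$, then $A_1\gtrsim M\sqrt{NK\Lambda}$,
and~\eqref{eq:even1} suffices.

If $2C_0\sqrt N\le F<2C_0M$, then $N<M^2$, so only the visible model is
concerned. Here $A_1\gtrsim N\sqrt{K\Lambda}$. Since $K\le N$,
\[
\Phi\le(N\sqrt{K\Lambda})^{2/3}(M^2)^{1/3}\lesssim A_1+M^2.
\]
So the bound $R^*(0)\lesssim B+\Phi$ suffices.
\end{proof}

\end{document}
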